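\documentclass[a4paper]{article}
\usepackage[top=1in, bottom=1.25in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{framed}
\usepackage{enumitem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\setlist[itemize]{leftmargin=*}

\begin{document}

\title{Locating a Facility Truthfully with Both\\ Additive and Multiplicative Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study truthful-in-expectation mechanisms that locate one facility on $[0,1]$ for $n\ge2$ agents, where the objective is the expected maximum cost. The best approximation ratio is known to be $3/2$ and the best additive error $1/6$, but they are attained by different mechanisms. We ask how much of one must be given up for the other.

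We determine the trade-off exactly. Ratio $3/2$ forces additive error $1/4$, whereas additive error $1/6$ is compatible with ratio $2-\sqrt2/3\approx1.529$ and with no smaller ratio. For a ratio $\alpha$ between these two values, the optimal additive error is $\frac14(\sqrt{4\alpha-5}-\sqrt{2\alpha-3})^2$.

This follows from a general characterization. For every concave nondecreasing function $\psi\ge0$, an explicit one-parameter family of inequalities decides whether some such mechanism has cost at most $\OPT+\psi(\OPT)$ on all profiles.
\end{abstract}

\section{Introduction}
A planner must choose a site for one facility on the interval $[0,1]$. Each agent reports her location and pays her distance to the facility. The planner would like the largest of these distances to be small. She cannot use money, and she must ensure that no agent lowers her expected cost by lying.

There are two standard ways to measure what truthfulness costs here. Procaccia and Tennenholtz \cite{PT} use the approximation ratio. Their left-right-center (LRC) mechanism picks each extreme report with probability $1/4$ and the midpoint of the two with probability $1/2$, and its ratio of $3/2$ is optimal. Golomb and Tzamos \cite{GT} use the additive error. Their balanced LRC (BLRC) mechanism picks the point $1/2$ with probability $1/3$ and otherwise runs LRC, and its additive error of $1/6$ is optimal.

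Each of these mechanisms does badly under the other measure. Suppose a library is to be built on a road 12 kilometers long. If residents live at both ends, LRC makes the longest walk 3 kilometers longer than necessary in expectation, while BLRC never adds more than 2. But if all residents live in one building at the end of the road, BLRC still adds 2 kilometers, although nobody needed to walk at all. Its ratio is unbounded.

Golomb and Tzamos motivate the additive error by just such an exchange: a loss on small instances is accepted in return for a gain on large ones. This suggests a question that does not seem to have been asked. \emph{What is the rate of exchange, and on which instances must the loss be taken?}

To make this precise, we let the planner specify an \emph{error budget} $\psi$. On a profile whose optimal cost is $r$, the mechanism may exceed the optimum by at most $\psi(r)$. Any nonempty list of guarantees of the form ``cost at most $\alpha_j\cdot\OPT+\beta_j$'', with $\alpha_j\ge1$ and $\beta_j\ge0$, amounts to the single budget $\psi(r)=\inf_j\{(\alpha_j-1)r+\beta_j\}$. This budget is concave and nondecreasing, and we determine exactly which budgets of that kind can be met.

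\subsection{Our Contributions}
All results concern one facility on $[0,1]$ and the expected maximum cost. They hold for every number $n\ge2$ of agents.

\begin{itemize}
\item \textbf{A characterization} (Theorems \ref{thm:lower} and \ref{thm:upper}). A concave nondecreasing budget $\psi$ is met by some truthful-in-expectation mechanism if and only if
\[
\psi(w)+\frac{4w^2}{(1-w)^2}\,\psi\Big(\frac{1-w}{2}\Big)+2w^2\int_w^{(1-w)/2}\frac{\psi(y/2)}{y^3}\,dy\ \ge\ w
\qquad\text{for all }0<w\le\tfrac13 .
\]
The condition is necessary for every bounded measurable budget. For sufficiency we construct a mechanism called Tilted-LRC, which uses only the two extreme reports and always locates the facility between them.

\item \textbf{The exact trade-off} (Theorem \ref{thm:frontier} and Figure \ref{fig:results}). Let $\alpha^*=2-\sqrt2/3$. Among truthful-in-expectation mechanisms with ratio at most $\alpha$, the least additive error is
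\begin{equation}\label{eq:frontier}
\beta^*(\alpha)=
\begin{cases}
\frac14\big(\sqrt{4\alpha-5}-\sqrt{2\alpha-3}\big)^2 & \text{if } 3/2\le\alpha\le\alpha^*,\\[2pt]
\frac16 & \text{if } \alpha\ge\alpha^*.
\end{cases}
\end{equation}
So no mechanism is optimal for both measures, yet the optimal additive error costs less than $2\%$ in the ratio. The curve starts with infinite slope: $\beta^*(3/2+\epsilon)=1/4-\sqrt{\epsilon/2}+O(\epsilon)$.

\item \textbf{Where the loss is taken} (Theorem \ref{thm:small}). A loss on small instances is neither necessary nor sufficient for additive error $1/6$. One truthful-in-expectation mechanism attains this error while coinciding with LRC whenever $\OPT\le1/6$. On the other hand, any such mechanism that keeps ratio $3/2$ whenever $1/8\le\OPT\le1/4$ has additive error at least $3/16$.
\end{itemize}

\begin{figure}[ht]
\begin{framed}
\caption{Simultaneous guarantees of truthful-in-expectation mechanisms. In the last three rows, neither entry can be improved without worsening the other.}
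\label{fig:results}
\centering
\medskip
\begin{tabular}{|l|c|c|}
\hline
Mechanism & Ratio & Additive error\\ \hline
LRC \cite{PT} & $3/2$ & $1/4$\\
BLRC \cite{GT} & unbounded & $1/6$\\ \hline
 & $1.501$ & $\approx0.229$\\
Tilted-LRC (Thm.~\ref{thm:frontier}) & $1.51$ & $\approx0.193$\\
 & $2-\sqrt2/3\approx1.529$ & $1/6$\\ \hline
\end{tabular}
\end{framed}
\end{figure}

\subsection{Related Work}
Moulin \cite{Moulin} characterized deterministic truthful mechanisms for single-peaked preferences on a line. Procaccia and Tennenholtz \cite{PT} proved tight ratios for the maximum cost: $2$ for deterministic and $3/2$ for randomized mechanisms. Golomb and Tzamos \cite{GT} proved the corresponding additive bounds, $1/4$ and $1/6$. Our lower bound uses the deviation from \cite{PT} in which an agent makes her true location the midpoint of the reports. Its case $w=1/3$ is the argument of \cite{GT} on the profile $(1/3,2/3)$.

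The closest work on simultaneous guarantees is by Walsh \cite{Walsh24} (see also \cite{Walsh25}). He considers ratios for both the maximum cost and the minimum utility, where utility is one minus cost. He gives a truncated variant of LRC with ratio $2$ for the former and the optimal ratio $4/3$ for the latter. Exact trade-offs are known between the ratio and the variance \cite{PWZ}, and between consistency and robustness for mechanisms with predictions \cite{BGS}. We know of no earlier result that relates the ratio to the additive error for this problem.

Three of our tools come from elsewhere. Infinitesimal outward deviations were used by Nguyen, Perotin and Simon \cite{NPS} for a lower bound on mechanisms in the plane that are invariant under translation, rotation and scaling. We assume no invariance and integrate the resulting constraint across scales. Describing a random point $Y$ by the convex function $t\mapsto\mathbb E|Y-t|$ is classical, see Chacon and Walsh \cite{CW}. Finally, the weights in \eqref{eq:H} below are those of a martingale stopped when it falls to half its running maximum, a rule of the kind used by Az\'ema and Yor \cite{AY}. Our proofs need no martingale theory.

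\section{Model}
There are $n\ge2$ agents, with location profile $\bx=(x_1,\dots,x_n)\in[0,1]^n$. We write $x_L$ and $x_R$ for the smallest and largest locations, and $x_C=(x_L+x_R)/2$ for the \emph{center}. A mechanism $M$ maps each profile to a distribution on $[0,1]$. With $Y\sim M(\bx)$, the cost of a point $t$ is $\cost_t(M,\bx)=\mathbb E|Y-t|$. This is a convex and $1$-Lipschitz function of $t$.

The mechanism is \emph{truthful in expectation}, or simply \emph{truthful}, if for all $\bx$, $i$ and $x_i'$,
\[
\cost_{x_i}(M,\bx)\le\cost_{x_i}(M,(x_i',\bx_{-i})).
\]

The \emph{maximum cost} is $MC(M,\bx)=\mathbb E\max_i|Y-x_i|$.\footnote{This is the quantity analyzed in \cite{PT} and in the single-facility proofs of \cite{GT}. If the maximum is taken outside the expectation, a fair coin between $x_L$ and $x_R$ is truthful and optimal \cite{BT}.} Its optimal value is $\OPT(\bx)=(x_R-x_L)/2$, and the \emph{error} on $\bx$ is $\delta_M(\bx)=MC(M,\bx)-\OPT(\bx)$. The \emph{additive error} of $M$ is $\sup_{\bx}\delta_M(\bx)$. The \emph{ratio} of $M$ is at most $\alpha$ if $\delta_M(\bx)\le(\alpha-1)\OPT(\bx)$ for all $\bx$.

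\begin{definition}[Budget]
A budget is a bounded measurable function $\psi:[0,1/2]\to[0,\infty)$. A mechanism $M$ meets $\psi$ if $\delta_M(\bx)\le\psi(\OPT(\bx))$ for every profile $\bx$.
\end{definition}

We use two known facts. The second is the partial group strategyproofness of Lu et al.\ \cite{Lu}.

\begin{observation}\label{obs:center}
For every $M$ and $\bx$, the error is the cost of the center: $\delta_M(\bx)=\cost_{x_C}(M,\bx)$.
\end{observation}
\begin{proof}
For every point $y$ we have $\max_i|y-x_i|=\OPT(\bx)+|y-x_C|$.
\end{proof}

\begin{observation}\label{obs:group}
Under a truthful mechanism, agents who share a location $t$ cannot lower their cost by misreporting together.
\end{observation}
\begin{proof}
Start from the misreported profile and restore their reports to $t$ one at a time. By truthfulness, no step raises the cost of $t$.
\end{proof}

\section{Meeting a Budget with a Single Facility}
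\subsection{Randomized Mechanisms}
We first prove a necessary condition and then give a mechanism that matches it. For a budget $\psi$ and $0<w\le W\le1/2$, let
\begin{equation}\label{eq:H}
H(w,W)=\frac{w^2}{W^2}\,\psi(W)+2w^2\int_w^W\frac{\psi(y/2)}{y^3}\,dy .
\end{equation}
This expression is monotone in $\psi$ and depends only on the values of $\psi$ on $(0,W]$. If $\psi(r)=\rho r+\beta$, then $H(w,W)=\rho w+\beta$.

\begin{definition}[Admissible budget]
A budget $\psi$ is admissible if
\begin{equation}\label{eq:adm}
\psi(w)+H\Big(w,\frac{1-w}{2}\Big)\ge w\qquad\text{for all }0<w\le\frac13 .
\end{equation}
\end{definition}

At $w=1/3$, the condition says that $\psi(1/3)\ge1/6$.

\begin{theorem}\label{thm:lower}
If a truthful-in-expectation mechanism for some $n\ge2$ meets a budget $\psi$, then $\psi$ is admissible.
\end{theorem}
\begin{proof}
Let $M$ be such a mechanism. Fix $0<w\le1/3$ and let $W=(1-w)/2$, so that $w\le W$. For $y\in[w,W]$, let $\bx^y$ be the profile with agent $1$ at $w$ and all other agents at $w+y$. Let $f(y)=\cost_{w+y}(M,\bx^y)$ be the cost of those other agents. We bound the costs of both locations in $\bx^w=(w,2w,\dots,2w)$.

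If agent $1$ reports $0$ in $\bx^w$, the new profile has center $w$ and optimal cost $w$. By truthfulness and Observation \ref{obs:center}, her cost in $\bx^w$ is at most $\psi(w)$. The costs of the points $w$ and $2w$ add up to at least $w$, so
\begin{equation}\label{eq:triangle}
\psi(w)+f(w)\ge w .
\end{equation}
Similarly, if the other agents report $1$ in $\bx^W$, the new profile has center $w+W$ and optimal cost $W$. Observation \ref{obs:group} gives $f(W)\le\psi(W)$.

It remains to carry this bound from $W$ down to $w$. By Observation \ref{obs:group},
\[
f(y')\le\cost_{w+y'}(M,\bx^y)\qquad\text{for all }y,y'\in[w,W].
\]
In particular $f$ is $1$-Lipschitz. Now take $y>w$ and $y'=y-\epsilon$ for a small $\epsilon>0$. The point $w+y'$ lies between $w+y$ and the center $w+y/2$ of $\bx^y$, and the cost of that center is at most $\psi(y/2)$. Since costs are convex,
\[
f(y-\epsilon)\le\Big(1-\frac{2\epsilon}{y}\Big)f(y)+\frac{2\epsilon}{y}\,\psi(y/2).
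\]
Hence, wherever $f$ is differentiable, $f'(y)\ge2(f(y)-\psi(y/2))/y$. Equivalently,
\[
\Big(\frac{f(y)}{y^2}\Big)'\ge-\frac{2\psi(y/2)}{y^3}.
\]
The function $f(y)/y^2$ is Lipschitz on $[w,W]$, so we may integrate this inequality. Using $f(W)\le\psi(W)$ we obtain $f(w)\le H(w,W)$. Together with \eqref{eq:triangle}, this is \eqref{eq:adm}.
\end{proof}

For the rest of this subsection, fix an admissible budget $\psi$ that is concave and nondecreasing. Such a function is Lipschitz on $[\epsilon,1/2]$ for every $\epsilon>0$. LRC is truthful \cite{PT} and has error $\OPT/2$ on every profile. If $\psi(1/2)\ge1/4$, then $\psi(r)\ge r/2$ throughout by concavity, and we take our mechanism to be LRC. So assume that $\psi(1/2)<1/4$.

The lower bound suggests what to do. When the reports lie far to the left, LRC may charge the rightmost agent more than $H$ allows. We move the expected location of the facility toward her by the excess, and act symmetrically on the right. We then choose a distribution with this expectation under which the interior agents have no reason to lie either.

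\paragraph{The expected location.}
Let $q$ be the largest $r$ with $\psi(r)\ge r/2$. Then $1/3\le q<1/2$ and $\psi(q)=q/2$. Moreover $\psi(r)\ge r/2$ for $r\le q$, and $\psi(r)<r/2$ for $r>q$. Put $a_0=1-2q\le1/3$, and define
\[
s(v)=\frac{\psi(v)-\psi(v/2)}{v/2},\qquad
\tilde s(v)=\begin{cases}1/2&\text{if }v<q,\\ s(v)&\text{if }v\ge q.\end{cases}
\]
The function $s$ is continuous, nonnegative and nonincreasing. Since $\psi(v/2)\ge\psi(v)/2$, we have $s(v)\le\psi(v)/v\le1/2$ for $v\ge q$. So $\tilde s$ is nonincreasing, with values in $[0,1/2]$.

Let $\psi'$ be the left derivative of $\psi$. By concavity, $\psi'(v)\le s(v)\le\psi'(v/2)$. Differentiating \eqref{eq:H} gives
\begin{equation}\label{eq:partials}
\frac{\partial H}{\partial w}=\frac{H(w,W)-\psi(w/2)}{w/2},\qquad
\frac{\partial H}{\partial W}=-\frac{w^2}{W^2}\big(s(W)-\psi'(W)\big),
\end{equation}
the latter wherever $\psi$ is differentiable at $W$. In particular, $H$ is nonincreasing in $W$.

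Below, $a\le b$ stand for the two extreme reports. Let $W_a=(1-a)/2$ and $p_a=(1+a)/2$. Thus $p_a$ is the rightmost possible center when the leftmost report is $a$. Note that $b\le p_a$ if and only if $b-a\le W_a$, and that $a<a_0$ if and only if $W_a>q$. The \emph{target cost} of the rightmost agent is
\begin{equation}\label{eq:T}
T(a,b)=
\begin{cases}
(b-a)/2 & \text{if } a\ge a_0 \text{ or } a=b,\\[2pt]
\min\{(b-a)/2,\ H(b-a,W_a)\} & \text{if } a<a_0 \text{ and } a<b\le p_a,\\[2pt]
\psi(W_a)+\int_{1-b}^{W_a}\tilde s(v)\,dv & \text{if } a<a_0 \text{ and } b\ge p_a .
\end{cases}
\end{equation}
The last two expressions both equal $\psi(W_a)$ at $b=p_a$. The last is always smaller than $(b-a)/2$, because $\psi(W_a)<W_a/2$ and $\tilde s\le1/2$. Let $\tau_a(y)$ denote the left derivative of $T(a,\cdot)$ at $y\in(a,1]$.

\begin{lemma}\label{lem:T}
The target cost has the following properties.
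\begin{enumerate}[label=(\roman*)]
\item $T(a,\cdot)$ is Lipschitz, and $0\le\tau_a\le1/2$. If $a<a_0$, then $\tau_a$ is nonincreasing on $(a,p_a]$ and nondecreasing on $[p_a,1]$, with $\tau_a(p_a)=s(W_a)$.
\item $T(\cdot,b)$ is continuous, concave and nonincreasing on $[0,b]$.
\item If $a'<a<y$, then $\tau_{a'}(y)\le\tau_a(y)$.
\end{enumerate}
\end{lemma}

This lemma is proved in the appendix. Define the shift to the right, the shift to the left, and the expected location by
\[
d(a,b)=\frac{b-a}{2}-T(a,b),\qquad \bar d(a,b)=d(1-b,1-a),\qquad
m(a,b)=\frac{a+b}{2}+d(a,b)-\bar d(a,b).
\]
Lemma \ref{lem:T} has three consequences.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The function $d(a,\cdot)$ has slopes in $[0,1/2]$, and if $d(a,b)=0$ then $\tau_a=1/2$ on $(a,b]$. The function $d(\cdot,b)$ is convex, nonnegative and zero at $b$, so it is nonincreasing. Its slopes lie in $[-1/2,0]$, since $T(\cdot,b)$ is nonincreasing.
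\item\label{S2} By reflection, $\bar d(a,\cdot)$ is convex with slopes in $[0,1/2]$, and $\bar d(\cdot,b)$ is nonincreasing. Also $\bar d(a,b)=0$ for $b\le2/3$, since then $1-b\ge a_0$.
\item\label{S3} By these slope bounds, $m$ is nondecreasing in each argument. It satisfies $m(a,a)=a$ and $m(1-b,1-a)=1-m(a,b)$.
\end{enumerate}

\paragraph{The distribution.}
We specify the distribution through the cost that it imposes on each point $t\in[a,b]$. Let
\begin{align*}
K_{a,b}(t)&=T(a,b)-\int_t^b\ \inf_{z\le y\le b}\tau_a(y)\ dz, &
R_{a,b}(t)&=K_{a,b}(t)+\bar d(a,t),\\
L_{a,b}(t)&=R_{1-b,1-a}(1-t), &
u_{a,b}(t)&=\max\{L_{a,b}(t),R_{a,b}(t)\}.
\end{align*}
The integrand is nondecreasing in $z$, so $K_{a,b}$ is convex with slopes in $[0,1/2]$. By \ref{S2}, $R_{a,b}$ is convex with slopes in $[0,1]$. Hence $u_{a,b}$ is convex and $1$-Lipschitz. Its right derivative $u_{a,b}'$ is nondecreasing and right-continuous with values in $[-1,1]$, so the following defines a distribution.

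\begin{definition}[Tilted-LRC mechanism]
Given extreme reports $a=x_L$ and $b=x_R$, Tilted-LRC locates the facility at a random point $Y\in[a,b]$ with
\[
\Pr[Y\le t]=\frac{1+u_{a,b}'(t)}{2}\qquad\text{for }a\le t<b .
\]
\end{definition}

If $d(a,b)=\bar d(a,b)=0$, then \ref{S1} and \ref{S2} give $u_{a,b}(t)=\max\{b-t,t-a\}/2$. The distribution is then exactly that of LRC.

\begin{theorem}\label{thm:upper}
Let $\psi$ be a concave, nondecreasing and admissible budget. For every $n\ge2$, Tilted-LRC is truthful in expectation and meets $\psi$.
\end{theorem}
\begin{proof}
We may assume $\psi(1/2)<1/4$, as above. The proof rests on three lemmas. The first identifies $u_{a,b}$ as the cost function, the second shows that widening the range of the reports helps no point inside it, and the third bounds the error.

We will use an explicit form of $K_{a,b}$ for $a<b$. If $a\ge a_0$, then $K_{a,b}(t)=(t-a)/2$. If $a<a_0$, let $\pi=\min\{b,p_a\}$ and note that $\pi<2/3$. By Lemma \ref{lem:T}(i), the integrand equals $\tau_a(z)$ for $z\ge\pi$ and $\tau_a(\pi)$ for $z\le\pi$. Therefore
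\begin{equation}\label{eq:tangent}
K_{a,b}(t)=T(a,\pi)-\tau_a(\pi)\,(\pi-t)\qquad\text{for }a\le t\le\pi .
\end{equation}

\begin{lemma}\label{lem:cost}
For extreme reports $a\le b$, we have $\mathbb E Y=m(a,b)$, and $\mathbb E|Y-t|=u_{a,b}(t)$ for all $t\in[a,b]$.
\end{lemma}
\begin{proof}
The case $a=b$ is trivial, so let $a<b$. By definition, $R_{a,b}(b)=T(a,b)+\bar d(a,b)=b-m(a,b)$.

Next we show that $R_{a,b}(a)\le m(a,b)-a$. If $a\ge a_0$, the left side is $0$ and \ref{S3} applies. If $a<a_0$, then by \eqref{eq:tangent}, the fact that $\bar d(a,\pi)=0$, and \ref{S3},
\[
R_{a,b}(a)=K_{a,b}(a)\le T(a,\pi)\le\frac{\pi-a}{2}\le m(a,\pi)-a\le m(a,b)-a .
\]
By reflection, $L_{a,b}(a)=m(a,b)-a$ and $L_{a,b}(b)\le b-m(a,b)$. Hence
\[
u_{a,b}(a)=m(a,b)-a,\qquad u_{a,b}(b)=b-m(a,b).
\]
On $[a,b)$, the right derivative of $t\mapsto\mathbb E|Y-t|$ is $2\Pr[Y\le t]-1=u_{a,b}'(t)$. So this function differs from $u_{a,b}$ by a constant. For each of the two functions, the values at $a$ and $b$ add up to $b-a$, so the constant is $0$. Taking $t=a$ gives $\mathbb EY=m(a,b)$.
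\end{proof}

\begin{lemma}\label{lem:mono}
If $a'\le a\le t\le b\le b'$, then $u_{a,b}(t)\le u_{a',b'}(t)$.
\end{lemma}
\begin{proof}
By reflection it is enough to prove this for $R$. We have $\bar d(a,t)\le\bar d(a',t)$ by \ref{S2}, so only $K$ remains. First,
\[
K_{a,b'}(t)\ \ge\ T(a,b')-\int_b^{b'}\tau_a(z)\,dz-\int_t^b\inf_{z\le y\le b}\tau_a(y)\,dz\ =\ K_{a,b}(t).
\]
Second, $T(a',b')\ge T(a,b')$ and $\tau_{a'}\le\tau_a$ by Lemma \ref{lem:T}(ii) and (iii). Hence $K_{a',b'}(t)\ge K_{a,b'}(t)$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $a<b$, $c=(a+b)/2$ and $r=(b-a)/2$. Then $u_{a,b}(c)\le\psi(r)$.
\end{lemma}
\begin{proof}
By reflection it is enough to bound $R_{a,b}(c)$. If $a<a_0$, then $c\le\pi<2/3$, so $R_{a,b}(c)=K_{a,b}(c)$ and \eqref{eq:tangent} applies. There are three cases.
\begin{itemize}
\item \emph{$a<a_0$ and $b\le p_a$.} Here $\pi=b$ and $r\le1/4<q$. If $d(a,b)=0$, then $K_{a,b}(c)=r/2\le\psi(r)$ by \ref{S1}. Otherwise $T(a,y)=H(y-a,W_a)$ for all $y\le b$ close to $b$, and the first identity in \eqref{eq:partials} gives
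\[
K_{a,b}(c)=H(2r,W_a)-r\,\frac{\partial H}{\partial w}(2r,W_a)=\psi(r).
\]

\item \emph{$a<a_0$ and $b>p_a$.} Here $W_a/2<r\le W_a$ and $K_{a,b}(c)=\psi(W_a)-s(W_a)(W_a-r)$. This is the value at $r$ of the chord of $\psi$ over $[W_a/2,W_a]$. By concavity it is at most $\psi(r)$.

\item \emph{$a\ge a_0$.} Let $a^*=1-c$. Then $R_{a,b}(c)=r/2+d(a^*,a^*+r)$. If the second term is zero we are done, since $r\le W_a\le q$. Otherwise $a^*<a_0$, and so
\[
r=b-c\le a^*<\tfrac13<W_{a^*}\le\frac{1-r}{2}.
\]
The second line of \eqref{eq:T} now gives $d(a^*,a^*+r)=r/2-H(r,W_{a^*})$. Since $H$ is nonincreasing in $W$ and $\psi$ is admissible,
\[
R_{a,b}(c)=r-H(r,W_{a^*})\le r-H\Big(r,\frac{1-r}{2}\Big)\le\psi(r).\qedhere
\]
\end{itemize}
\end{proof}

The error is zero when $a=b$. So Observation \ref{obs:center} and Lemmas \ref{lem:cost} and \ref{lem:error} show that the mechanism meets $\psi$.

For truthfulness, consider an agent at $t$ whose misreport changes the extreme reports from $a,b$ to $a',b'$. If $a'\le t\le b'$, then $[a',b']$ contains $t$ and all the other reports, so it contains $[a,b]$. By Lemmas \ref{lem:cost} and \ref{lem:mono}, her cost does not fall. If $t>b'$, then all the other reports lie to her left, so $b=t>b'$ and $a'\le a$. In both profiles the facility is never to her right, so her cost changes from $t-m(a,b)$ to $t-m(a',b')$. By \ref{S3}, this is not a decrease. The case $t<a'$ is symmetric.
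\end{proof}

\subsection{Deterministic Mechanisms}
Without randomization there is nothing to trade. The Phantom-half mechanism of \cite{GT} returns the median of $x_L$, $x_R$ and $1/2$. It is truthful and has additive error $1/4$. The following restates the deterministic arguments of \cite{PT,GT} in terms of budgets.

\begin{observation}
If a deterministic truthful mechanism meets a concave nondecreasing budget $\psi$, then so does Phantom-half.
\end{observation}
\begin{proof}
Let $y$ be the output of the mechanism on $(0,1,\dots,1)$. If $y\ge1/2$, move the agents at $1$ to $y$, and otherwise move the agent at $0$ to $y$. By Observation \ref{obs:group} the output is still $y$. The new profile has some optimal cost $r_0\ge1/4$, and its error is also $r_0$. Thus $\psi(r_0)\ge r_0$, and concavity and monotonicity give $\psi(r)\ge\min\{r,1/4\}$ for all $r$. Phantom-half returns a point of $[x_L,x_R]$, so its error is at most $\min\{\OPT,1/4\}$.
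\end{proof}

\section{Application to the Ratio and the Additive Error}
We now evaluate condition \eqref{eq:adm} for particular budgets. We first derive the curve \eqref{eq:frontier}, and then ask on which instances the loss is taken.

\begin{theorem}\label{thm:frontier}
Let $n\ge2$, $\alpha\ge1$ and $\beta\ge0$. There is a truthful-in-expectation mechanism with ratio at most $\alpha$ and additive error at most $\beta$ if and only if $\alpha\ge3/2$ and $\beta\ge\beta^*(\alpha)$.
\end{theorem}
\begin{proof}
Put $\rho=\alpha-1$ and $\eta=2\rho-1=2\alpha-3$. The two guarantees together amount to the concave nondecreasing budget $\psi(r)=\min\{\rho r,\beta\}$. By Theorems \ref{thm:lower} and \ref{thm:upper}, we must decide when it is admissible. The condition $\psi(1/3)\ge1/6$ already forces $\alpha\ge3/2$ and $\beta\ge1/6$.

In terms of $\eta$, the first line of \eqref{eq:frontier} is $B(\eta)=\frac14(\sqrt{1+2\eta}-\sqrt\eta)^2$, which decreases on $[0,1/2]$. The ratio $\alpha^*$ corresponds to $\eta^*=(\sqrt2-1)^2/3<1/7$. Since $1+2\eta^*=(2\sqrt2-1)^2/3$, we get $B(\eta^*)=1/6$. A mechanism for $(\alpha^*,1/6)$ serves every larger ratio, so it is enough to treat $0\le\eta\le\eta^*$ and $\beta\ge1/6$.

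In this range $\rho<2/3$, so $\psi(y/2)=\rho y/2$ for all $y\le1/2$. Fix $0<w\le1/3$, and write $W=(1-w)/2$ and $x=w/W\in(0,1]$. Evaluating the integral, condition \eqref{eq:adm} at $w$ becomes
\begin{equation}\label{eq:simple}
\psi(w)+\rho w(1-x)+x^2\psi(W)\ge w .
\end{equation}
If we replace $\psi(w)$ by $\rho w$ and $\psi(W)$ by $\beta$, the left side does not decrease, and the inequality rearranges to
\begin{equation}\label{eq:G}
\beta\ \ge\ \rho W-\frac{\eta W^2}{w}\ =\ \frac14\Big(1+3\eta-(1+2\eta)w-\frac{\eta}{w}\Big).
\end{equation}
The supremum of the right side over $0<w\le1/3$ is $B(\eta)$. It is attained at $w=\sqrt{\eta/(1+2\eta)}<1/3$ if $\eta>0$, and approached as $w\to0$ if $\eta=0$. So admissibility implies $\beta\ge B(\eta)$.

Conversely, let $\beta\ge B(\eta)$. We verify \eqref{eq:simple} in three cases.
\begin{itemize}
\item If $\rho W\le\beta$, its left side is $2\rho w\ge w$.
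\item If $\rho w\le\beta<\rho W$, it is equivalent to \eqref{eq:G}, which holds.
\item If $\beta<\rho w$, we use $\beta\ge1/6$, $\rho\ge1/2$ and $w=x/(2+x)$. The left side minus the right side is at least
\[
\frac{1+x^2}{6}-\frac{w(1+x)}{2}=\frac{(1-x)(2-x^2)}{6(2+x)}\ge0 .\qedhere
\]
\end{itemize}
\end{proof}

BLRC loses most against LRC on the smallest instances. The next theorem shows that such a loss is avoidable, and that by itself it buys little.

\begin{theorem}\label{thm:small}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item There is a truthful-in-expectation mechanism with additive error $1/6$ that coincides with LRC on every profile with $\OPT(\bx)\le1/6$.
\item Let $0<\theta\le1/8$. Suppose a truthful-in-expectation mechanism $M$ satisfies $MC(M,\bx)\le\frac32\OPT(\bx)$ whenever $\theta\le\OPT(\bx)\le1/4$. Then its additive error is at least $1/4-\theta/2$.
\end{enumerate}
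\end{theorem}
\begin{proof}
(i) The constant budget $\psi=1/6$ has $H=1/6$, so it is admissible, and $q=a_0=1/3$. If $b-a\le1/3$, then \eqref{eq:T} gives $T(a,b)=(b-a)/2$. The same holds for the reflected reports. Both shifts vanish, so Tilted-LRC coincides with LRC.

(ii) Let $\beta$ be the additive error of $M$. Then $M$ meets the budget that equals $r/2$ on $[\theta,1/4]$ and $\beta$ elsewhere. Theorem \ref{thm:lower} does not require concavity, so \eqref{eq:adm} holds at $w=2\theta$. With $W=1/2-\theta>1/4$, it reads
\[
\frac w2+\frac{w^2}{W^2}\,\beta+\frac w2-\frac{w^2}{2W}\ge w .
\]
Hence $\beta\ge W/2=1/4-\theta/2$.
\end{proof}

\section{Discussion and Open Problems}
For one facility on an interval and the maximum cost, we characterized the concave nondecreasing budgets that truthful-in-expectation mechanisms can meet. The ratio and the additive error do conflict, but a planner can be optimal in the second while staying within $2\%$ of the optimum in the first.

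Our lower bound holds for every budget, whereas our mechanism needs both concavity and monotonicity. We do not know the right condition when either is dropped. Budgets that rise and then fall are of particular interest, since they would give the trade-off between the two ratios studied by Walsh \cite{Walsh24}. It would also be interesting to characterize the budgets that randomized mechanisms can meet with two facilities, or with one facility on a cycle.

\appendix
\section{Analysis of the Target Cost}
We prove Lemma \ref{lem:T}. Write $S(w,W)=2(H(w,W)-\psi(w/2))/w$. By \eqref{eq:partials} this is $\partial H/\partial w$, and $S(W,W)=s(W)$. For $0<x\le1$, let
\begin{equation}\label{eq:D}
D(x,W)=S(xW,W)-\frac{x^2}{2}\big(s(W)-\psi'(W)\big).
\end{equation}
By \eqref{eq:partials}, this is $\partial H/\partial w+\frac12\,\partial H/\partial W$ at $w=xW$. It is therefore the rate at which $H(b-a,W_a)$ grows as $a$ moves to the left. Note that $D(1,W)=(s(W)+\psi'(W))/2$.

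\begin{claim}\label{clm:SD}
Both $S$ and $D$ are nonnegative, and both are nonincreasing in each argument.
\end{claim}
\begin{proof}
Since $H$ is nonincreasing in $W$, so is $S$. Hence $S(w,W)\le S(w,w)=s(w)\le\psi'(w/2)$. The function $S$ is locally Lipschitz in $w$, and for almost every $w$,
\[
\frac{\partial S}{\partial w}=\frac{S(w,W)-\psi'(w/2)}{w}\le0 .
\]
So $S$ is nonincreasing in $w$. Since $s\ge\psi'$, equation \eqref{eq:D} shows that $D$ is nonincreasing in $x$.

The last display also says that $\frac{\partial}{\partial w}(S/w)=-\psi'(w/2)/w^2$. Integrating from $xW$ to $W$ gives
\[
S(xW,W)=x\,s(W)+x\int_x^1\frac{\psi'(Wz/2)}{z^2}\,dz\ \ge\ 0,
\]
and therefore
\[
D(x,W)=\Big(x-\frac{x^2}{2}\Big)s(W)+\frac{x^2}{2}\,\psi'(W)+x\int_x^1\frac{\psi'(Wz/2)}{z^2}\,dz .
\]
Each of the three terms is nonnegative and nonincreasing in $W$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
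Throughout we use $0\le T(a,b)\le(b-a)/2$, which also gives continuity at $a=b$.

\medskip\noindent
(i) The case $a\ge a_0$ is immediate, so let $a<a_0$. On $(a,p_a]$, Claim \ref{clm:SD} shows that $T(a,\cdot)$ is the minimum of two concave nondecreasing functions. It vanishes at $a$ and is at most $(b-a)/2$, so its slopes lie in $[0,1/2]$. Since $H(W_a,W_a)=\psi(W_a)<W_a/2$, the minimum is attained by $H$ near $p_a$, and so $\tau_a(p_a)=s(W_a)=\tilde s(1-p_a)$. For $y>p_a$ we have $\tau_a(y)=\tilde s(1-y)$, because $\tilde s$ is right-continuous. This is nondecreasing in $y$ and lies in $[0,1/2]$.

\medskip\noindent
(ii) Fix $b>0$. There are two cases.
\begin{itemize}
\item \emph{$b>1-q$.} For every $a<a_0$ we have $p_a<1-q<b$, so the third line of \eqref{eq:T} applies. As $a$ increases to $a_0$, it tends to $q/2+(q-1+b)/2=(b-a_0)/2$. Thus $T(\cdot,b)$ is continuous, and it is Lipschitz on each side of $a_0$. Its derivative is $-D(1,W_a)$ for almost every $a<a_0$, and $-1/2$ for $a>a_0$. On $[0,a_0)$, the quantity $D(1,W_a)$ is nonnegative, nondecreasing in $a$, and at most $s(W_a)\le1/2$. So the derivative is nonpositive and nonincreasing.

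\item \emph{$b\le1-q$.} Now $2b-1\le a_0$. For $0\le a<b$, let $F(a)=H(b-a,W_a)$ if $a\ge2b-1$, and let $F(a)$ be the third line of \eqref{eq:T} if $a\le2b-1$. The two formulas agree where both apply, so $F$ is locally Lipschitz. We claim that
\[
T(a,b)=\min\{(b-a)/2,\ F(a)\}.
\]
For $a<a_0$ this follows from \eqref{eq:T} and the remark after it. For $a\ge a_0$ we have $\psi(r)\ge r/2$ on $(0,W_a]$, so $F(a)\ge(b-a)/2$, and the claim holds as well.

It remains to show that $F$ is concave and nonincreasing. Under either formula, for almost every $a$,
\[
F'(a)=-D(x_a,W_a),\qquad\text{where }\ x_a=\min\Big\{1,\frac{b-a}{W_a}\Big\}=\min\Big\{1,\ 2-\frac{1-b}{W_a}\Big\}.
\]
Both $x_a$ and $W_a$ are nonincreasing in $a$. By Claim \ref{clm:SD}, $F'$ is nonpositive and nonincreasing.
\end{itemize}

\noindent
(iii) We may use \ref{S1}, which relies only on (i) and (ii). If $d(a,y)=0$, then $\tau_a(y)=1/2$ and we are done. Otherwise $a<a_0$ and $d(a',y)\ge d(a,y)>0$. Then for each $e\in\{a',a\}$,
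\[
\tau_e(y)=\begin{cases}S(y-e,W_e)&\text{if }y\le p_e,\\ \tilde s(1-y)&\text{if }y>p_e.\end{cases}
\]
Since $p_{a'}<p_a$, there are three cases.
\begin{itemize}
\item If $y>p_a$, the two derivatives are equal.
\item If $y\le p_{a'}$, Claim \ref{clm:SD} gives $S(y-a',W_{a'})\le S(y-a,W_{a'})\le S(y-a,W_a)$.
\item If $p_{a'}<y\le p_a$, then $y-a\le W_a\le1-y$ and $W_a>q$. By Claim \ref{clm:SD},
\[
\tau_{a'}(y)=s(1-y)=S(1-y,1-y)\le S(y-a,1-y)\le S(y-a,W_a)=\tau_a(y).\qedhere
\]
\end{itemize}
\end{proof}

\end{document}
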